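\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\LARGE\bfseries Maximal violating circuits do not jam: a decomposition method for arbitrary linear constraints\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract.}
We study the minimization of a smooth function plus a separable convex function under $r$ linear equality constraints, a class that contains the constrained and the generalized lasso.
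For $r=1$, decomposition methods commonly update the maximal violating pair.
The natural extension of this rule is steepest descent in the $\ell_1$ norm, which needs to move at most $r+1$ variables.
Steepest feasible descent is known to jam at non-stationary points, and is therefore normally used with anti-jamming tolerances.
We prove that the $\ell_1$ norm needs none: if steps stop at bounds and at large changes of slope of the regularizer, then every limit point is stationary, for every constraint matrix and without non-degeneracy assumptions.
For convex problems in $n$ variables, the worst-case complexity is $\Theta(n\chi LR^2/\eps)$ up to an additive logarithmic term, where $\chi$ measures the imbalance of the circuits of the constraint matrix.
We also obtain linear convergence under quadratic growth and finite active-set identification.
Every other $\ell_p$ norm can jam, and so can the maximal violating pair with unrestricted line search on a zero-sum lasso.
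Finally, we give a variant with complexity $\mathcal O(LR^2/\eps+n\log(1/\eps))$ for all constraint matrices.

\section{Introduction}
This paper is concerned with problems of the form
\begin{equation}\label{prob}
\begin{split}
& \min\ f(x)=\ph(x)+\sum_{i=1}^n g_i(x_i) \\
& Bx=b,
\end{split}
\end{equation}
where $\ph\colon\R^n\to\R$ is continuously differentiable, each $g_i\colon\R\to\R\cup\{+\infty\}$ is proper, closed and convex, $B\in\R^{r\times n}$ and $b\in\R^r$.

The choice $\ph(x)=\frac12\norm{Ax-y}_2^2$, $g_i=\lambda|\cdot|$ gives the constrained lasso~\cite{gaines}.
In regression with compositional data there is one zero-sum constraint~\cite{lin14}, or one for each group of components~\cite{shi}.
Indicator functions of intervals give bounds on the variables, as in the duals of support vector machines.
With auxiliary variables, \eqref{prob} also covers the generalized lasso~\cite{tibshirani} and smooth minimization over any polyhedron.

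Our starting point is the method of Cristofari~\cite{cristofari} for the zero-sum lasso.
It alternates almost cyclic sweeps with exact minimizations over the \emph{maximal violating pair}, the rule familiar from support vector machines~\cite{keerthi}.
Its convergence proof draws optimality from the sweeps and from the active-set estimate, and does not use the fact that the pair is maximal.
Extensions to other losses, regularizers and constraints are left open there.
This raises a basic question: is it enough, for problem~\eqref{prob}, to keep updating the few variables that most violate the optimality conditions?

Let us recall why a negative answer might be expected.
Such a rule is a steepest feasible direction method in the sense of Zoutendijk~\cite{zoutendijk}.
It sees which variables are at a bound or at a kink, but not which ones are close to it.
The steps can therefore be so short that the iterates converge to a non-stationary point.
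This is called \emph{jamming}, and Wolfe~\cite{wolfe} showed that it occurs in the Euclidean norm even for a convex function on an orthant.
The classical remedies take nearly active constraints into account~\cite{topkis,zoutendijk}.
The decomposition methods for general linear constraints of List and Simon~\cite{list07} and of Tseng and Yun~\cite{tseng} do so too, and come with $\mathcal O(n^2/\eps)$ iteration bounds.

For the unmodified rule, the positive results known to us need special structure.
Without equality constraints it is the Gauss--Southwell-s rule~\cite{nutini}, for which rates were proved in~\cite{karimireddy} for the $\ell_1$ norm and for boxes.
For quadratic programs of support vector type, convergence was proved in~\cite{lin02} and rates in~\cite{list09}.
For a general smooth function with one equality and bounds, the possibility of exponentially many short steps was raised in~\cite{ramesh}.
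With several constraints, the rule has been analyzed for linear objectives~\cite{deloera,ekbatani,goldberg} and for separable convex objectives over unimodular spaces~\cite{karzanov}; see~\cite{ouorou} for a related method for multicommodity flows.

We answer the question for the whole class~\eqref{prob}.
The method moves along a \emph{maximal violating circuit}, that is, an $\ell_1$-steepest direction of minimal support.
A step is not allowed to continue once the slope of some $g_i$ has changed by half the current violation.
When the $g_i$ only encode bounds, this is the ordinary feasible line search.
Our results are the following.
\begin{enumerate}[label=(\roman*)]
\item The method does not jam: all limit points are stationary (Theorem~\ref{th:conv}). No convexity of $\ph$, Lipschitz continuity of $\nabla\ph$ or assumption on $B$ is needed.
\item If $\nabla\ph$ is Lipschitz continuous, the usual non-convex, convex and linear rates of gradient descent hold, slowed by a factor $\mathcal O(n\chi)$ (Corollary~\ref{cor:rates}). Here $\chi$ depends only on $B$; it equals $2$ for zero-sum constraints and is at most $r+1$ for totally unimodular matrices. The factor $n\chi$ cannot be improved (Theorem~\ref{th:lower}).
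\item Strictly complementary variables are identified after an explicit number of iterations, even if solutions and multipliers are not unique (Theorem~\ref{th:ident}).
\item Neither ingredient can be dropped. With the unrestricted line search of~\cite{cristofari}, the maximal violating pair jams on a zero-sum lasso with $A=I$ (Proposition~\ref{prop:jam}). Every $\ell_p$ norm with $p>1$ jams on some convex problem (Proposition~\ref{prop:lp}).
\item If the same selection is applied to approximate subdifferentials, then $\chi$ disappears and the dependence on $n$ becomes additive (Theorem~\ref{th:variant}).
\end{enumerate}

The central argument freezes a multiplier and shows that variables can only move one way with respect to it.
This idea comes from the analysis of minimum-mean cycle canceling by Goldberg and Tarjan~\cite{goldberg}.
It was carried over to separable convex costs in~\cite{karzanov} and to linear programs, through circuit imbalances, in~\cite{ekbatani}.
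In those settings the cost of a variable changes only when that variable moves, whereas in~\eqref{prob} every step changes every partial derivative.
We show that the argument has a margin of order $1/\chi$ that absorbs these changes, and that using up the margin forces a decrease of $f$.

Section~\ref{sec:opt} defines the violation and Section~\ref{sec:alg} the method.
Convergence and complexity are proved in Section~\ref{sec:conv}, and their sharpness in Section~\ref{sec:worst}.
Section~\ref{sec:variant} treats the variant, and Section~\ref{sec:concl} lists what remains open.
The one-dimensional subproblem is analyzed in Appendix~\ref{app}.

\section{Preliminaries and optimality results}\label{sec:opt}

\subsection{Notation}
We write $g(x)=\sum_i g_i(x_i)$ and denote the optimal value of~\eqref{prob} by $f^*$.
A point $x$ is \emph{feasible} if $Bx=b$ and $g(x)<\infty$.
A feasible point is \emph{stationary} if
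\[
\nabla\ph(x)^T(z-x)+g(z)-g(x)\ge0\quad\text{for all feasible }z.
\]
For convex $\ph$, this is the same as being optimal.

A feasible point is \emph{regular} if all the closed intervals $\partial g_i(x_i)$ are non-empty.
For the $\ell_1$ norm and for bounds, every feasible point is regular.
At a regular point, the one-sided derivatives are
\[
g_i'(x_i;s)=\sup\{sp\colon p\in\partial g_i(x_i)\}\in\R\cup\{+\infty\},\qquad s=\pm1,
\]
and the directional derivative of $f$ is
\begin{equation}\label{dirder}
f'(x;d)=\nabla\ph(x)^Td+\sum_{i\colon d_i\ne0}|d_i|\,g_i'(x_i;\sgn d_i).
\end{equation}

We assume $\ker B\ne\{0\}$.
A \emph{circuit} is a vector $c\in\ker B$ with $\norm c_1=1$ whose support is minimal under inclusion among the non-zero vectors of $\ker B$.
There are finitely many circuits, each with at most $r+1$ non-zero entries.
We define
\[
\chi=\max\{1/|c_i|\colon c\text{ is a circuit},\ c_i\ne0\}\ge1.
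\]
Up to a factor $r+1$, this is the circuit imbalance of~\cite{ekbatani}.
Without constraints, $\chi=1$.
For zero-sum constraints on disjoint groups, $\chi=2$.
If $B$ is integral with subdeterminants at most $\Gamma$ in absolute value, Cramer's rule gives $\chi\le(r+1)\Gamma$.
We use the following classical fact.

\begin{lemma}[Rockafellar~\cite{rock69}]\label{lem:conformal}
Every $d\in\ker B$ with $\norm d_1=1$ is a convex combination of circuits $c$ that conform to $d$, meaning that $c_id_i>0$ whenever $c_i\ne0$.
\end{lemma}

\subsection{Optimality conditions}
The \emph{violation} at a regular point $x$ is
\begin{equation}\label{delta}
\delta(x)=\max\{-f'(x;d)\colon Bd=0,\ \norm d_1\le1\}.
\end{equation}
If $\delta(x)>0$, the maximizers have unit norm and are called \emph{steepest directions}.

\begin{theorem}\label{th:opt}
Let $x$ be a regular point. Then the maximum in~\eqref{delta} is finite and attained, and the following hold.
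\begin{enumerate}[label=(\alph*)]
\item $\delta(x)=\min\{\norm{\nabla\ph(x)+p-B^T\mu}_\infty\colon \mu\in\R^r,\ p_i\in\partial g_i(x_i)\ \forall i\}$.
\item For every feasible $z$,
\begin{equation}\label{gap}
\nabla\ph(x)^T(z-x)+g(z)-g(x)\ge-\delta(x)\norm{z-x}_1.
\end{equation}
The point $x$ is stationary if and only if $\delta(x)=0$.
\item If $d$ is a steepest direction and $d_i\ne0$, then some circuit $c$ with $c_id_i>0$ is a steepest direction.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The minimum is the value of the feasible and bounded linear program
\begin{equation}\label{lp}
\min_{\mu\in\R^r,\ \zeta\ge0}\ \zeta\quad\text{s.t.}\quad s\bigl(\nabla_i\ph(x)-(B^T\mu)_i\bigr)+g_i'(x_i;s)\ge-\zeta,\quad i=1,\ldots,n,\ s=\pm1,
\end{equation}
where constraints with $g_i'(x_i;s)=+\infty$ are omitted.
Its dual maximizes $-\sum y_{i,s}\bigl(s\nabla_i\ph(x)+g_i'(x_i;s)\bigr)$ over $y\ge0$ with $\sum y_{i,s}\le1$ and $Bd=0$, where $d_i=y_{i,1}-y_{i,-1}$.
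As $g_i'(x_i;1)+g_i'(x_i;-1)\ge0$, we may require $y_{i,1}y_{i,-1}=0$. This gives~\eqref{delta}.

(b) Take $p,\mu$ optimal in (a).
Then~\eqref{gap} follows from $g(z)-g(x)\ge p^T(z-x)$ and $B(z-x)=0$.
Hence $\delta(x)=0$ implies stationarity.
If $\delta(x)>0$, stationarity fails for $z=x+td$ with $d$ steepest and $t>0$ small.

(c) Write $d=\sum_l\alpha_lc^l$ as in Lemma~\ref{lem:conformal}, with all $\alpha_l>0$.
By conformity and~\eqref{dirder}, $-\delta(x)=\sum_l\alpha_lf'(x;c^l)$.
Each $f'(x;c^l)$ is at least $-\delta(x)$, so every $c^l$ is steepest. One of them has $c^l_i\ne0$.
\end{proof}

A circuit that is a steepest direction is a \emph{maximal violating circuit}.
For the zero-sum lasso the circuits are $(e_i-e_j)/2$, so we recover the maximal violating pairs.
In the notation of~\cite{cristofari}, we then have $2\delta(x)=\max\{\eta^{\max}(x)-\eta^{\min}(x),0\}$.

\section{The algorithm}\label{sec:alg}

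\subsection{Choosing the variables}
At a regular point $x^k$ we compute $\delta_k=\delta(x^k)$ and a steepest direction $d^k$.
The program~\eqref{lp} has $r+1$ unknowns, so for fixed $r$ it can be solved in $\mathcal O(n)$ operations~\cite{megiddo}.
By Theorem~\ref{th:opt}, $d^k$ can be taken to be a circuit, and then at most $r+1$ variables move.
The analysis holds for every steepest direction, so ties may be broken arbitrarily.

\subsection{Choosing the stepsize}
For each $i$ with $d^k_i\ne0$, let $s_i=\sgn d^k_i$ and
\begin{equation}\label{tbar}
\bar t_{k,i}=\min\Bigl\{t\ge0\colon s_i\Bigl(g_i'(x^k_i;s_i)+\frac{\delta_k}2\Bigr)\in\partial g_i(x^k_i+td^k_i)\Bigr\},\qquad \bar t_k=\min_{i\colon d^k_i\ne0}\bar t_{k,i},
\end{equation}
with $\min\emptyset=+\infty$.
Thus $\bar t_{k,i}$ is the first step at which the slope of $g_i$, in the direction of motion, has risen by $\delta_k/2$.
If $g_i$ is the indicator of an interval, it is the step that takes $x_i$ to its bound.
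If $g_i=\lambda|\cdot|$ and $\delta_k\le4\lambda$, it is the positive step, if any, that takes $x_i$ to zero; stopping at zero was also used in~\cite{karimireddy}.
The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:step}
We have $\bar t_k>0$. For every finite $t\in(0,\bar t_k]$ and every $i$ with $d_i^k\ne0$, there is $p_i\in\partial g_i(x^k_i+td^k_i)$ such that
\begin{equation}\label{slope}
g_i'(x^k_i;s_i)\le s_ip_i\le g_i'(x^k_i;s_i)+\delta_k/2,
\end{equation}
with equality on the right if $t=\bar t_{k,i}$. In particular, $x^k+td^k$ is regular. Moreover, for $0\le t'<t$,
\begin{equation}\label{descent}
f(x^k+td^k)-f(x^k+t'd^k)\le\int_{t'}^{t}\Bigl(\norm{\nabla\ph(x^k+\xi d^k)-\nabla\ph(x^k)}_\infty-\frac{\delta_k}2\Bigr)\,d\xi.
\end{equation}
\end{lemma}

For the complexity bounds we will assume that, for some $L>0$,
\begin{equation}\label{lip}
\norm{\nabla\ph(x)-\nabla\ph(z)}_\infty\le L\norm{x-z}_1,\quad\forall x,z\in\R^n.
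\end{equation}
We consider two stepsizes.
\begin{itemize}
\item The \emph{exact stepsize} is any minimizer $t_k$ of $f(x^k+td^k)$ over $0\le t\le\bar t_k$. Whenever an exact minimization is used, we assume that a minimizer exists, as it does if the feasible level sets are bounded.
\item The \emph{short stepsize}, available under~\eqref{lip}, is $t_k=\min\{\bar t_k,\delta_k/(2L)\}$.
\end{itemize}
Both are positive by Lemma~\ref{lem:step}.
Iteration $k$ is \emph{blocked} by variable $i$ if $t_k=\bar t_{k,i}$.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Algorithm 1} (maximal violating circuit method)
\begin{enumerate}[label=\arabic*,start=0,itemsep=0pt]
\item \textbf{Given} a regular point $x^0$, set $k=0$
\item \textbf{While} $\delta_k=\delta(x^k)>0$
\item \quad Compute a steepest direction $d^k$ from~\eqref{delta} and $\bar t_k$ from~\eqref{tbar}
\item \quad Compute the exact or the short stepsize $t_k$
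\item \quad Set $x^{k+1}=x^k+t_kd^k$ and $k=k+1$
\item \textbf{End while}
\end{enumerate}
\end{minipage}}
\end{center}

With the exact stepsize the method has no parameters and no memory. It never uses $\chi$.

\begin{remark}\label{rem:general}
To minimize $\psi(z)+\sum_jg_j((Cz)_j)$ with $\psi$ smooth, apply Algorithm~1 to $x=(z,Cz)$.
This is steepest descent in the norm $\norm d_1+\norm{Cd}_1$.
For a polyhedron $\{z\colon Cz\le c\}$, it is Zoutendijk's method in that norm, with exact line search and with only the exactly active constraints taken into account.
\end{remark}

\section{Convergence analysis}\label{sec:conv}
Throughout this section,
\[
\theta=\frac1{8\chi}\le\frac18,\qquad \Delta_k=f(x^k)-f(x^{k+1}),\qquad D_k=\norm{\nabla\ph(x^{k+1})-\nabla\ph(x^k)}_\infty.
\]
A blocked iteration may decrease $f$ by an arbitrarily small amount.
The following proposition limits how many of them can occur before the violation or the gradient changes appreciably.

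\begin{proposition}\label{prop:key}
Consider iterations $h=k,\ldots,l$ of Algorithm~1, and assume that
\begin{equation}\label{stretch}
\delta_h\ge(1-\theta)\delta_k\quad\text{and}\quad\norm{\nabla\ph(x^h)-\nabla\ph(x^k)}_\infty\le\theta\delta_k,\qquad h=k,\ldots,l.
\end{equation}
Then,
\begin{enumerate}[label=(\roman*)]
\item $\delta_h\le\delta_k+\norm{\nabla\ph(x^h)-\nabla\ph(x^k)}_\infty$ for $h=k,\ldots,l+1$;
\item during these iterations no variable reverses its direction, and a variable that has blocked an iteration does not move again.
\end{enumerate}
In particular, at most $n$ of these iterations are blocked.
\end{proposition}

\begin{proof}
Write $\delta=\delta_k$. Let $\mu$ be optimal in point~(a) of Theorem~\ref{th:opt} at $x^k$, and define the fixed univariate convex functions
\[
\psi_i(z)=\bigl(\nabla_i\ph(x^k)-(B^T\mu)_i\bigr)z+g_i(z),\qquad i=1,\ldots,n.
\]
We prove by induction on $h=k,\ldots,l+1$ that
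\begin{equation}\label{inv}
\partial\psi_i(x^h_i)\cap[-\delta,\delta]\ne\emptyset,\qquad i=1,\ldots,n.
\end{equation}
This holds for $h=k$ by the choice of $\mu$.
By point~(a) of Theorem~\ref{th:opt}, it implies (i) for the same $h$.

Assume~\eqref{inv} for some $h\le l$.
Then $\psi_j'(x^h_j;\pm1)\ge-\delta$ for all $j$, and (i) and~\eqref{stretch} give
\begin{equation}\label{band}
\tfrac78\delta\le\delta_h\le\tfrac98\delta.
\end{equation}
Fix $i$ with $d^h_i\ne0$ and let $s=\sgn d^h_i$.
By point~(c) of Theorem~\ref{th:opt}, there is a maximal violating circuit $c$ at $x^h$ with $\sgn c_i=s$.
Using $Bc=0$, $\norm c_1=1$ and~\eqref{stretch},
\[
\sum_{j\colon c_j\ne0}|c_j|\bigl(\psi_j'(x^h_j;\sgn c_j)+\delta\bigr)
=-\delta_h-\bigl(\nabla\ph(x^h)-\nabla\ph(x^k)\bigr)^Tc+\delta\le2\theta\delta.
\]
All terms on the left are non-negative, and $|c_i|\ge1/\chi=8\theta$.
Hence every variable $i$ that moves in direction $s$ at iteration $h$ satisfies
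\begin{equation}\label{eligible}
-\delta\le\psi_i'(x^h_i;s)\le-\tfrac34\delta.
\end{equation}
By~\eqref{slope}, there is $q\in\partial\psi_i(x^{h+1}_i)$ with $\psi_i'(x^h_i;s)\le sq\le\psi_i'(x^h_i;s)+\delta_h/2$.
From~\eqref{band} and~\eqref{eligible},
\[
-\delta\le sq\le-\tfrac34\delta+\tfrac9{16}\delta<0.
\]
The variables with $d^h_i=0$ are unchanged, so~\eqref{inv} holds for $h+1$. This completes the induction.

For (ii), the same $q$ gives $\psi_i'(x^{h+1}_i;-s)\ge-sq>0$.
By~\eqref{eligible}, the next move of variable $i$ within these iterations cannot be in direction $-s$.
If $i$ blocks iteration $h$, we can take $sq=\psi_i'(x^h_i;s)+\delta_h/2$, so
\[
\psi_i'(x^{h+1}_i;s)\ge sq\ge-\delta+\tfrac7{16}\delta>-\tfrac34\delta.
\]
Then~\eqref{eligible} also excludes a further move in direction $s$.
\end{proof}

Condition~\eqref{stretch} is trivially true for $l=k$. Therefore, at every iteration,
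\begin{equation}\label{onestep}
\delta_{k+1}\le\delta_k+D_k.
\end{equation}

\subsection{Global convergence to stationary points}

\begin{theorem}\label{th:conv}
Let $\{x^k\}$ be an infinite sequence produced by Algorithm~1 with the exact stepsize.
Then every limit point of $\{x^k\}$ is a stationary point of problem~\eqref{prob}.
\end{theorem}

\begin{proof}
Let $\bar x$ be a limit point.
The values $f(x^k)$ decrease and $f$ is lower semicontinuous, so $\bar x$ is feasible and $\sum_k\Delta_k\le f(x^0)-f(\bar x)<\infty$.

Suppose that $\bar x$ is not stationary.
For some feasible $z$, the lower semicontinuous function $x\mapsto g(x)-g(z)-\nabla\ph(x)^T(z-x)$ is then positive at $\bar x$.
By~\eqref{gap} and the continuity of $\nabla\ph$, there are $\bar\delta,\rho>0$ such that, on the ball $U=\{x\colon\norm{x-\bar x}_1\le2\rho\}$,
\begin{equation}\label{ball}
\delta(x)\ge\bar\delta\ \text{ for regular }x\in U,\qquad\norm{\nabla\ph(x)-\nabla\ph(x')}_\infty\le\theta\bar\delta\ \text{ for }x,x'\in U.
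\end{equation}
Choose $k_0$ with $\norm{x^{k_0}-\bar x}_1\le\rho/2$ and $\sum_{k\ge k_0}\Delta_k<\bar\delta\rho/8$.

Let $k\ge k_0$ and suppose $\norm{x^k-\bar x}_1\le\rho$.
By~\eqref{descent} and~\eqref{ball}, the function $t\mapsto f(x^k+td^k)$ decreases at rate at least $\bar\delta/4$ on $[0,\min\{\bar t_k,\rho\}]$.
Since $\Delta_k<\bar\delta\rho/8$, we must have $\bar t_k<\rho$.
Thus the iteration is blocked and $t_k=\bar t_k\le4\Delta_k/\bar\delta$.
These bounds add up to less than $\rho/2$.
By induction, all iterations $k\ge k_0$ are blocked and all their iterates lie within distance $\rho$ of $\bar x$.

For any $k\ge k_0$, the $n+1$ iterations $k,\ldots,k+n$ are blocked and, by~\eqref{ball}, satisfy the second condition in~\eqref{stretch}.
Proposition~\ref{prop:key} shows that the first one fails, so $\delta_h<(1-\theta)\delta_k$ for some $h>k$.
Repeating this gives $\liminf_k\delta_k=0$, which contradicts~\eqref{ball}.
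\end{proof}

\subsection{Iteration complexity}
In the rest of this section we assume that~\eqref{lip} holds, and that $\ph$ is convex if the exact stepsize is used.
For convex $\ph$, condition~\eqref{lip} implies~\cite[Theorem~2.1.5]{nesterov}
\begin{equation}\label{coco}
\ph(x)\ge\ph(z)+\nabla\ph(z)^T(x-z)+\frac1{2L}\norm{\nabla\ph(x)-\nabla\ph(z)}_\infty^2,\quad\forall x,z\in\R^n.
\end{equation}

\begin{lemma}\label{lem:decrease}
At every iteration, $t_k\ge\min\{\bar t_k,\delta_k/(2L)\}$, $\delta_kD_k\le4L\Delta_k$ and $D_k^2\le2L\Delta_k$.
If the iteration is not blocked, then $\delta_k^2\le8L\Delta_k$.
\end{lemma}

\begin{proof}
Let $\hat t=\min\{\bar t_k,\delta_k/(2L)\}$.
The integrand in~\eqref{descent} is at most $L\xi-\delta_k/2$, so $f(x^k+td^k)$ is strictly decreasing on $[0,\hat t]$.
For both stepsizes we get $t_k\ge\hat t$ and $\Delta_k\ge\delta_k\hat t/2-L\hat t^2/2\ge\delta_k\hat t/4$.
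Hence $\delta_k^2\le8L\Delta_k$ whenever $\hat t<\bar t_k$, which includes every unblocked iteration.

If $t_k=\hat t$, then $D_k\le L\hat t\le\delta_k/2$. So $\delta_kD_k\le4L\Delta_k$ and $D_k^2\le\delta_kD_k/2\le2L\Delta_k$.

If $t_k>\hat t$, the stepsize is exact, $\ph$ is convex and $\delta_k^2\le8L\Delta_k$.
As $x^{k+1}$ minimizes $f$ on the segment joining it to $x^k$ and $g$ is convex,
\[
\nabla\ph(x^{k+1})^T(x^k-x^{k+1})+g(x^k)-g(x^{k+1})\ge0.
\]
Adding~\eqref{coco} with $x=x^k$, $z=x^{k+1}$ gives $D_k^2\le2L\Delta_k$, and therefore $\delta_kD_k\le4L\Delta_k$.
\end{proof}

All our rates follow from one inequality.

\begin{theorem}\label{th:master}
If Algorithm~1 produces $x^0,\ldots,x^K$ and $\delta_K>0$, then
\begin{equation}\label{master}
K<(n+1)\Biggl[1+8\chi\Biggl(\log\frac{\delta_0}{\delta_K}+9L\sum_{k=0}^{K-1}\frac{\Delta_k}{\delta_k^2}\Biggr)\Biggr].
\end{equation}
\end{theorem}

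\begin{proof}
Let $w_k=L\Delta_k/\delta_k^2$ and $\Phi_k=-\log\delta_k+9\sum_{h<k}w_h$.
By Lemma~\ref{lem:decrease} and~\eqref{onestep},
\begin{equation}\label{growth}
D_k\le4w_k\delta_k,\qquad\delta_{k+1}\le e^{4w_k}\delta_k,\qquad\Phi_{k+1}-\Phi_k\ge5w_k\ge0.
\end{equation}
We claim that $\Phi_{k+n+1}-\Phi_k\ge\theta$ whenever $k+n+1\le K$.

Suppose not, and let $W=\sum_{h=k}^{k+n}w_h$. Then $W<\theta/5\le1/40$ by~\eqref{growth}.
For $h=k,\ldots,k+n$ we have $\log(\delta_k/\delta_h)\le\Phi_h-\Phi_k<\theta$, so $\delta_h\ge(1-\theta)\delta_k$.
Moreover,
\[
\norm{\nabla\ph(x^h)-\nabla\ph(x^k)}_\infty\le\sum_{j=k}^{h-1}D_j\le4We^{4W}\delta_k\le\tfrac45e^{1/10}\theta\delta_k\le\theta\delta_k.
\]
Thus~\eqref{stretch} holds with $l=k+n$.
But each of these $n+1$ iterations has $w_h<1/8$, and so is blocked by Lemma~\ref{lem:decrease}.
This contradicts Proposition~\ref{prop:key}.

The claim gives $\theta\lfloor K/(n+1)\rfloor\le\Phi_K-\Phi_0$, and~\eqref{master} follows.
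\end{proof}

Let $X^*$ be the set of optimal solutions, let $\dist$ denote the $\ell_1$ distance, and let $\mathcal L$ be the set of feasible points with $f(x)\le f(x^0)$.
By the \emph{convex case} we mean that $\ph$ is convex, $X^*\ne\emptyset$, and $\dist(x,X^*)\le R$ on $\mathcal L$ for some $R>0$.
Constants hidden in $\mathcal O(\cdot)$ below are absolute.

\begin{corollary}\label{cor:rates}
Let $\eps>0$, and let $x^0,\ldots,x^K$ be produced by Algorithm~1.
\begin{enumerate}[label=(\alph*)]
\item If $f^*>-\infty$ and $\delta_k>\eps$ for all $k\le K$, then
\[
K=\mathcal O\Bigl(n\chi\Bigl(1+\log\frac{\delta_0}\eps+\frac{L(f(x^0)-f^*)}{\eps^2}\Bigr)\Bigr).
\]
In the convex case, the last fraction can be replaced by $LR/\eps$.
\item In the convex case, if $f(x^K)-f^*>\eps$, then
\[
K=\mathcal O\Bigl(n\chi\Bigl(1+\log\frac{\delta_0R}\eps+\frac{LR^2}\eps\Bigr)\Bigr).
\]
\item If, in addition to the hypotheses of (b), $f(x)-f^*\ge\frac\sigma2\dist(x,X^*)^2$ on $\mathcal L$ for some $\sigma>0$, then
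\[
K=\mathcal O\Bigl(n+n\chi\Bigl(1+\frac L\sigma\Bigr)\log\frac{2\delta_0^2}{\sigma\eps}\Bigr).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Let $E_k=f(x^k)-f^*$ and $S=\sum_{k<K}(E_k-E_{k+1})/\delta_k^2$. We bound the two terms in~\eqref{master}.
In the convex case, \eqref{gap} gives $E_k\le\delta_k\dist(x^k,X^*)\le\delta_kR$.

(a) We have $\delta_K>\eps$ and $S\le E_0/\eps^2$.
In the convex case, $\delta_k\ge\max\{\eps,E_k/R\}$, so
$S\le\int_0^\infty\max\{\eps,u/R\}^{-2}du=2R/\eps$.

(b) We have $\delta_K>\eps/R$ and $S\le R^2\sum_{k<K}(1/E_{k+1}-1/E_k)\le R^2/\eps$.

(c) From $E_k\le\delta_k\sqrt{2E_k/\sigma}$ we get $\delta_k^2\ge\sigma E_k/2$.
Hence $\delta_K^2>\sigma\eps/2$, $E_0\le2\delta_0^2/\sigma$ and $S\le(2/\sigma)\log(E_0/\eps)$.
\end{proof}

\begin{remark}
Consider the constrained lasso with $\lambda>0$.
We can take $L$ to be the largest squared Euclidean norm of a column of $A$, and $R=2f(x^0)/\lambda$.
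Convex piecewise quadratic programs have quadratic growth on bounded level sets~\cite{li}, so Algorithm~1 converges linearly for all $A$ and $B$.
Also, a blocking variable ends at zero.
By point~(ii) of Proposition~\ref{prop:key}, it must have been non-zero at the first of the iterations considered there.
Hence $n$ can be replaced in~\eqref{master} by the largest support size among the iterates.
\end{remark}

\subsection{Active-set identification}
The active-set estimate of~\cite{cristofari} is built on a formula for the multiplier, which is unique at non-zero solutions of the zero-sum lasso.
With several constraints the multiplier need not be unique.
The next result applies to any one of them.

\begin{theorem}\label{th:ident}
In the convex case, let $x^*\in X^*$ and $\mu^*\in\R^r$ be such that $p^*=B^T\mu^*-\nabla\ph(x^*)$ satisfies $p^*_j\in\partial g_j(x^*_j)$ for all $j$.
Suppose that $[p^*_i-\gamma,p^*_i+\gamma]\subseteq\partial g_i(x^*_i)$ for some $i$ and $\gamma>0$. If
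\[
\delta_k\le\min\Bigl\{\frac\gamma{3\chi},\ \frac{\gamma^2}{100\chi^2LR}\Bigr\},
\]
then $x^l_i=x^*_i$ for all $l\ge k$. The first such $k$ is bounded by point~(a) of Corollary~\ref{cor:rates}.
\end{theorem}

\begin{proof}
By~\eqref{onestep} and Lemma~\ref{lem:decrease}, $\delta_{h+1}^2\le\delta_h^2+10L\Delta_h$ for all $h$.
Since $f(x^k)-f^*\le R\delta_k$, we get $\delta_l\le\delta_k+\sqrt{10LR\delta_k}$ for $l\ge k$.
Next, $g(x^l)-g(x^*)\ge(p^*)^T(x^l-x^*)=-\nabla\ph(x^*)^T(x^l-x^*)$.
Together with~\eqref{coco}, this gives $\norm{\nabla\ph(x^l)-\nabla\ph(x^*)}_\infty^2\le2L(f(x^l)-f^*)\le2LR\delta_k$.
Therefore
\begin{equation}\label{small}
\delta_l+\norm{\nabla\ph(x^l)-\nabla\ph(x^*)}_\infty\le\delta_k+5\sqrt{LR\delta_k}<\gamma/\chi.
\end{equation}

Suppose $x^l_i\ne x^*_i$.
By Lemma~\ref{lem:conformal}, some circuit $c$ with $c_i\ne0$ conforms to $x^*-x^l$.
If $c_j\ne0$ and $s=\sgn c_j$, monotonicity of $\partial g_j$ gives $g_j'(x^l_j;s)\le sp$ for every $p\in\partial g_j(x^*_j)$.
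We use $p=p^*_j$ for $j\ne i$, and $p=p^*_i-s\gamma$ for $j=i$. Since $Bc=0$,
\[
-\delta_l\le f'(x^l;c)\le\bigl(\nabla\ph(x^l)-\nabla\ph(x^*)\bigr)^Tc-\gamma|c_i|.
\]
As $|c_i|\ge1/\chi$, this contradicts~\eqref{small}.
\end{proof}

For the constrained lasso, the hypothesis on $i$ says that $x^*_i=0$ and $|\nabla_i\ph(x^*)-(B^T\mu^*)_i|\le\lambda-\gamma$.

\section{Worst-case results}\label{sec:worst}

\subsection{A matching lower bound}

\begin{theorem}\label{th:lower}
Let $n\ge4$, $\chi\ge21$, $L,R>0$ and $0<\eps\le LR^2/27$.
There is a convex quadratic instance of~\eqref{prob} with these parameters, with one equality constraint and with bounds, and a starting point with $\delta_0R\le12\eps$, such that Algorithm~1 with either stepsize satisfies
\[
f(x^k)-f^*>\eps\quad\text{for all }k\le\frac{(n-2)(\chi-1)LR^2}{360\,\eps}.
\]
\end{theorem}

\begin{proof}
Set $N=n-2$, $M=\chi-1\ge20$, and
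\[
a=\frac{6\eps}R,\qquad\rho=\frac R3,\qquad H=\frac{5a}{LM}.
\]
Then $LH\le a/4$ and $H\le\rho/6$.
Choose $M=M_1>\cdots>M_N\ge M/2$.
Let $h_j=H/(4(N-1))$ for $j<N$ and $h_N=3H/4$.
The problem, in the variables $u,v,w_1,\ldots,w_N$, is
\begin{equation}\label{hard}
\begin{split}
&\min\ -a(u+v)+\frac L2(u-v)^2\\
&u-v=\sum_{j=1}^NM_jw_j,\qquad0\le u,v\le\rho,\qquad|M_jw_j|\le h_j.
\end{split}
\end{equation}
Condition~\eqref{lip} holds.
Every circuit has two non-zero entries, and the smallest absolute value that occurs is $1/(M+1)=1/\chi$.
The feasible set has diameter at most $2\rho+2H\le R$, and $f^*=-2a\rho$.

Write $z=u-v$, so $|z|\le H$ at feasible points.
The partial derivatives in $u$ and $v$ are then negative, and the others vanish.
So the only descent circuits, with their rates of decrease, are
\[
\begin{array}{ll}
\text{increase $u$ and $v$:}&a,\\[2pt]
\text{increase $u$ and $w_j$:}&(a-Lz)M_j/(M_j+1),\\[2pt]
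\text{increase $v$, decrease $w_j$:}\quad&(a+Lz)M_j/(M_j+1).
\end{array}
\]
If $z\le-H/2$, then $-LzM_j\ge LHM/4>a$.
In that case the second rate exceeds $a$ and increases with $M_j$, while the third is below $a$.
Provided $u<\rho$, the unique steepest direction increases $u$ and the first $w_j$ that is not at its upper bound.
Moving $w_j$ from one bound to the other takes a step $2h_j(1+1/M_j)\le2H\le a/(2L)\le\delta_k/(2L)$.
By Lemma~\ref{lem:decrease}, both stepsizes take this whole step, unless $u$ reaches $\rho$ first.

Start from $u=0$, $v=H$, with every $w_j$ at its lower bound.
Then $z=-H$ and $\delta_0\le2a$.
The first $N-1$ iterations move $w_1,\ldots,w_{N-1}$ to their upper bounds and bring $z$ to $-H/2$.
The next one moves $w_N$ and brings $z$ to $H$.
By symmetry, the following $N$ iterations increase $v$ and return every $w_j$ to its lower bound, and so on.

Each group of $N$ iterations adds $2H$ to $u+v$.
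While $u+v\le\rho$, we have $\max\{u,v\}\le(\rho+H)/2<\rho$, so the pattern continues, and $f-f^*\ge a\rho=2\eps$.
This lasts for at least
\[
N\Bigl\lfloor\frac{\rho-H}{2H}\Bigr\rfloor\ge\frac{N\rho}{4H}=\frac{NMLR^2}{360\,\eps}
\]
iterations.
\end{proof}

\begin{remark}
During these iterations $\delta_k\ge a$, while $f(x^0)-f^*\le2a\rho$.
Their number is at least $NMLR/(60a)\ge NML(f(x^0)-f^*)/(40a^2)$.
So the leading terms in point~(a) of Corollary~\ref{cor:rates} are also sharp.

Large coefficients are not essential.
Take $M$ integer and $M_j=M$ for all $j$, and split each of $u$ and $v$ into the sum of $M$ variables constrained to be equal.
This preserves $\ell_1$ distances and~\eqref{lip}.
The constraints become those of a circulation on two paths and $N$ parallel arcs, with $r=2M-1$ and $\chi=r+1$.
If ties are broken by least index, the trajectory is unchanged.
\end{remark}

\subsection{Unrestricted line search}

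\begin{proposition}\label{prop:jam}
Consider $\min\{\frac12\norm{x-y}_2^2+\norm x_1\colon\sum_ix_i=0\}$ with $y=(0,0,0,2,-2)$.
Start from $x=(\xi,\xi,-2\xi,\frac12,-\frac12)$ with $\xi\ne0$.
Repeated exact minimization over a maximal violating pair converges to a non-optimal point, however ties are broken.
\end{proposition}

\begin{proof}
The objective is differentiable at $x$, with gradient
\[
\bigl(\xi+\sgn\xi,\ \xi+\sgn\xi,\ -2\xi-\sgn\xi,\ -\tfrac12,\ \tfrac12\bigr).
\]
A maximal violating pair thus consists of the third variable and one of the first two.
Their sum is $-\xi$, and the objective is symmetric and strictly convex in them.
So exact minimization sets both to $-\xi/2$.
Up to a permutation of the first three variables, the new point has the same form with $\xi$ replaced by $-\xi/2$.
The iterates converge to $(0,0,0,\frac12,-\frac12)$, with value $13/4$, whereas $(0,0,0,1,-1)$ has value $3$.
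\end{proof}

For $\xi=1/8$ the starting value is below $f(0)=4$, as required in~\cite{cristofari}.
No variable is ever zero, so the active-set estimate used there is empty.
Strategy MVP of that paper therefore does not converge on its own.
This is consistent with its convergence theorem, which concerns the combination with the almost cyclic sweeps.

\subsection{Other norms}
The following examples adapt that of Wolfe~\cite{wolfe}, who treated $p=2$.

\begin{proposition}\label{prop:lp}
Let $1<p\le\infty$, and replace $\norm d_1$ by $\norm d_p$ in~\eqref{delta}.
There is a problem with convex $\ph$, with bounds as the only non-smooth terms and with bounded feasible level sets, on which the method with the exact stepsize converges to a non-optimal point.
\end{proposition}

\begin{proof}
Fix $\alpha\in(1,p)$ and minimize $(u^2-uv+v^2)^{\alpha/2}+z$ over $u,v,z\ge0$. The optimal value is $0$.
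At $(u,0,z)$ with $u,z>0$, the gradient is $(\alpha u^{\alpha-1},-\frac\alpha2u^{\alpha-1},1)$.

For $p<\infty$, the unique steepest direction is proportional to $(-\beta,\omega\beta,-1)$, where $\beta=(\alpha u^{\alpha-1})^{1/(p-1)}$ and $\omega=2^{-1/(p-1)}<1$.
For $p=\infty$, add a free variable $w$ and the constraint $3w=2(u-v)$.
The unit ball then imposes $|d_u-d_v|\le3/2$, and $2d_u-d_v=d_u+(d_u-d_v)$ is minimized only at $(d_u,d_v)=(-1,\frac12)$.
So the same formula holds with $\beta=1$ and $\omega=1/2$.

Along the segment to $(0,\omega u,z-u/\beta)$, the derivative in this direction is $-1+o(1)$, uniformly as $u\to0$.
For small $u$ and $z>u/\beta$, the line search therefore ends at that point.
The argument repeats with $u$ and $v$ exchanged.
Since $u/\beta$ is a constant times a positive power of $u$, the decrements of $z$ form a geometric series whose sum tends to $0$ with the initial $u$.
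Starting from $(u,0,1)$ with $u$ small enough, the iterates converge to a point with $z\ge1/2$.
\end{proof}

\section{Removing the dependence on the constraints}\label{sec:variant}
The quantity $\chi$ can be very large.
It can be avoided, with a linear program of the same size, if the selection takes the distance to bounds and kinks into account.
Following Rockafellar's fortified descent for separable problems~\cite{rock84}, we use the approximate subdifferentials
\[
\partial_\tau g_i(z)=\{p\colon g_i(z')\ge g_i(z)+p(z'-z)-\tau\ \ \forall z'\},\qquad\tau>0.
\]
If $g_i(z)<\infty$, this is a non-empty closed interval, and for every $s\in\R$ we have~\cite[Section~23]{rock70}
\begin{equation}\label{supp}
\sup\{sp\colon p\in\partial_\tau g_i(z)\}=\inf_{t>0}\frac{g_i(z+ts)-g_i(z)+\tau}t.
\end{equation}
For example, for $g_i=\lambda|\cdot|$ and $z>0$ the interval is $[\max\{-\lambda,\lambda-\tau/z\},\lambda]$.

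Define $\delta^\tau(x)$ as $\delta(x)$, with these intervals in place of $\partial g_i(x_i)$.
Points~(a) and~(c) of Theorem~\ref{th:opt} remain valid, as their proofs only use that the intervals are non-empty and closed.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Algorithm 2}
\begin{enumerate}[label=\arabic*,start=0,itemsep=0pt]
\item \textbf{Given} a feasible $x^0$ and $E>0$ with $E\ge f(x^0)-f^*$, set $\tau=E/n$
\item \textbf{For} $k=0,1,\ldots$
\item \quad \textbf{If} $\delta^\tau(x^k)=0$, set $x^{k+1}=x^k$
\item \quad \textbf{Else} take a circuit $d$ attaining $\delta^\tau(x^k)$, and let $x^{k+1}$ minimize $f$ on $x^k+\R d$
\item \quad \textbf{If} $f(x^k)-f(x^{k+1})<\tau$, set $\tau=\tau/2$
\item \textbf{End for}
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{th:variant}
Assume~\eqref{lip} and the convex case, and let $0<\eps\le E$.
For every matrix $B$, Algorithm~2 reaches $f(x^k)-f^*\le\eps$ within
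\[
\mathcal O\Bigl(\frac{LR^2}\eps+n\log\frac{2E}\eps\Bigr)
\]
iterations, each of which changes at most $r+1$ variables.
\end{theorem}

\begin{proof}
Let $x=x^k$ and $\delta=\delta^\tau(x)$. We first show that
\begin{equation}\label{gain}
f(x^k)-f(x^{k+1})\ge\min\{\tau,\delta^2/(2L)\}.
\end{equation}
We may assume $\delta>0$.
For $d_i\ne0$, let $a_i=\sup\{d_ip\colon p\in\partial_\tau g_i(x_i)\}$, so that $\nabla\ph(x)^Td+\sum_ia_i=-\delta$.
Fix $\zeta>0$.
By~\eqref{supp}, there are $T_i>0$ with $g_i(x_i+T_id_i)-g_i(x_i)\le(a_i+\zeta)T_i-\tau$.
Let $T=\min_iT_i$ and $t=\min\{T,\delta/L\}$.
Convexity of the $g_i$ and~\eqref{lip} give
\[
f(x+td)-f(x)\le-\delta t+\frac L2t^2+n\zeta t-\frac{\tau t}T\le-\min\Bigl\{\tau,\frac{\delta^2}{2L}\Bigr\}+\frac{n\zeta\delta}L.
\]
Letting $\zeta\to0$ proves~\eqref{gain}.

The argument for~\eqref{gap} now gives $f(x)-f^*\le\delta R+n\tau$.
If $\tau$ is halved at iteration $k$, then $\delta^2<2L\tau$ by~\eqref{gain}.
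So, with the value of $\tau$ before halving,
\begin{equation}\label{stage}
f(x^{k+1})-f^*\le R\sqrt{2L\tau}+n\tau.
\end{equation}
Call stage $j$ the iterations that use $\tau_j=2^{-j}E/n$.
All but the last of them decrease $f$ by at least $\tau_j$.
Stage $0$ thus has at most $n+1$ iterations.
By~\eqref{stage}, stage $j\ge1$ has at most $1+2n+2R\sqrt{L/\tau_j}$.

Let $Q=LR^2/\eps$ and $\tau_*=\eps/\max\{2n,8Q\}$, and let $J$ be the first index with $\tau_J\le\tau_*$.
Since $\tau_0>\tau_*$, we have $\tau_J>\tau_*/2$.
By~\eqref{stage}, the error after stage $J$ is at most $\eps$.
The terms $R\sqrt{L/\tau_j}$ grow geometrically, so their sum is $\mathcal O(\sqrt{Q\max\{n,Q\}})=\mathcal O(n+Q)$.
Finally, $J\le1+\log_2(2E/\eps)+\log_2\max\{1,4Q/n\}$, and $n\log_2\max\{1,4Q/n\}\le4Q$.
\end{proof}

\section{Conclusions}\label{sec:concl}
The maximal violating pair extends to any number of linear constraints and any separable convex regularizer, with no tolerance in the selection of the variables.
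Convergence rests on the $\ell_1$ normalization and on stopping at large changes of slope.
Ignoring the distance to bounds and kinks costs a factor of order $n\chi$ in the worst case, and Algorithm~2 shows that this factor can be avoided.

Two questions remain.
The matrix in~\eqref{hard} can be balanced by rescaling its columns, and we do not know whether the factor $n\chi$ stays sharp under the best rescaling.
Also, both algorithms use the whole gradient at each iteration.
It would be useful to retain the bounds when most iterations use only a few partial derivatives, as in the almost cyclic strategy of~\cite{cristofari}.

\appendix
\section{The subproblem}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We drop the index $k$. Fix $i$ with $d_i\ne0$; by reflection we may assume $d_i>0$.
The number $a=g_i'(x_i;1)$ is finite because $f'(x;d)$ is finite.
Let
\[
\phi(z)=g_i(z)-(a+\delta/2)z.
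\]
This is a closed convex function with $\phi'(x_i;1)=-\delta/2<0$, so $\phi(z)>\phi(x_i)$ for $z<x_i$.
Its minimizers are the points $z$ with $a+\delta/2\in\partial g_i(z)$, and they form a closed subset of $(x_i,\infty)$.
Let $\bar z$ be the smallest one, or $+\infty$ if there is none.
Then $\bar t_i=(\bar z-x_i)/d_i>0$.

The function $\phi$ is finite and non-increasing on $[x_i,\bar z)$.
For finite $\bar z$, this follows from convexity.
For $\bar z=+\infty$, suppose that $\phi(z')>\phi(z)$ with $x_i\le z<z'$.
Then a minimizer of $\phi$ on $[x_i,z']$ would be a global minimizer, which is impossible.

Now let $z=x_i+td_i$ with $0<t\le\bar t_i$.
If $z=\bar z$, take $p_i=a+\delta/2$.
Otherwise $z$ is interior to the domain of $g_i$, and we take any $p_i\in\partial g_i(z)$.
Then $p_i\ge a$ by monotonicity, and $p_i\le a+\delta/2$ because $\phi$ is non-increasing just to the right of $z$.
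This proves~\eqref{slope}.

For $0\le t'<t$, the subgradient inequality at $x+td$, \eqref{slope} and $f'(x;d)=-\delta$ give
\[
g(x+td)-g(x+t'd)\le(t-t')\sum_{i\colon d_i\ne0}p_id_i\le(t-t')\Bigl(-\nabla\ph(x)^Td-\frac\delta2\Bigr).
\]
Adding $\ph(x+td)-\ph(x+t'd)=\int_{t'}^t\nabla\ph(x+\xi d)^Td\,d\xi$ and using $\norm d_1=1$ gives~\eqref{descent}.
\end{proof}

\end{document}
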